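# ON THE EXISTENCE OF TRAJECTORIES OF THE PROJECTION DYNAMICAL SYSTEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the gradient projection system $\dot x+x=P_G(x-\nabla f(x))$ must have a trajectory when $f$ is convex and $\nabla f$ is only uniformly continuous. In an infinite-dimensional Hilbert space the answer is negative. Trajectories exist for all closed convex sets $G$ and all convex $f$ whose gradient has modulus of continuity $\omega$ if and only if $\omega$ satisfies Osgood's condition. For sets given by a $C^{2,1}$ convex inequality with a Slater point, we find a much weaker integral condition. It is sufficient for every modulus and necessary for moduli $\omega(r)=o(\sqrt r)$. Under a regularity assumption on $\omega$, it arises from Osgood's condition on replacing the square of $S(X)=\sqrt{X\omega(1/X)}$ by the composition $S\circ S$. On a ball every modulus suffices, while on a cylinder over a ball no Hölder exponent below 1 does.

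*Mathematics Subject Classification*: 34G20, 34A12, 47J35, 90C25.

*Key words and phrases*: Dynamical systems, Metric and generalized projections, Convex minimization, Peano's theorem, Osgood's condition.

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space, let $G\subseteq H$ be nonempty, closed and convex, and let $P_G$ be the metric projection onto $G$.

By a *modulus* we mean a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(r)=r$ for $r\ge1$, and
$$\Lambda(r)=\omega(r)/r$$
is nonincreasing. Thus $\omega(r)\ge r$, and $\omega(Cr)\le C\omega(r)$ for $C\geq 1$. Any concave modulus of continuity on $[0,1]$ has this form after normalization. We write $\mathcal F_\omega$ for the class of convex Fréchet differentiable functionals $f:H\to\mathbb R$ such that, for some $L$,
$$\|\nabla f(x)-\nabla f(x')\|\le L\,\omega(\|x-x'\|),\qquad x,x'\in H. \tag{1.1}$$
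We call $G$ a *smooth body* if $G=\{q\le0\}$, where $q:H\to\mathbb R$ is convex and twice differentiable, $q''$ is Lipschitz on bounded sets, and $\inf q<0$.

Our subject is the dynamical system
$$\frac{dx(t)}{dt}+x(t)=P_G\big(x(t)-\nabla f(x(t))\big),\qquad x(0)=x_0\in G. \tag{1.2}$$
A constant step size can be absorbed into $f$. A *trajectory* is a $C^1$ solution on an interval $[0,t_1)$ with $0<t_1\le\infty$. By variation of constants, trajectories stay in $G$.

The system (1.2) is due to Antipin [3]. In Hilbert spaces it was studied by Bolte [5], Abbas and Attouch [1] and May [11]. In these works $\nabla f$ is at least locally Lipschitz, so existence follows from Picard's theorem. Alber and Yao [2] extended the system to Banach spaces in two ways, both of which reduce to (1.2) in $H$ for a constant step. They dropped the Lipschitz condition and took the existence of a trajectory as a hypothesis. We ask when this hypothesis is automatically satisfied.

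In finite dimension it is, by Peano's theorem. That theorem fails in infinite dimension (Yorke [13], Godunov [9]; see also [10]), and Shkarin [12] showed that for general vector fields in $H$ one cannot weaken Osgood's condition
$$\int_0^1\frac{dr}{\omega(r)}=\infty. \tag{1.3}$$
These examples do not come from convex problems, however, and convexity is the classical substitute for compactness. For instance, the inclusion $-\dot x\in\nabla f(x)+N_G(x)$, with $N_G$ the normal cone, is solvable whatever the modulus is [6]. One might expect the same of (1.2). We know of no earlier counterexample.

The answer turns out to depend on the shape of $G$. Put
$$R(r)=\inf_{0<\rho\le1}\Big\{\sqrt{\Lambda(\rho)}+\omega(\rho)^2\Lambda(r)\Big\},\qquad 0<r\le 1.$$
This function is nonincreasing, and $1\le R\le 2\Lambda$. Consider the condition
$$\int_0^1\frac{dr}{rR(r)}=\infty. \tag{1.4}$$

In Section 2 we prove existence in three cases: for any $G$ under (1.3), which is classical; for smooth bodies under (1.4); and for balls with any modulus.

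In Section 3 we show, for $\dim H=\infty$, that (1.3) is necessary for the class of all sets $G$. We also show that (1.4) is necessary for the class of smooth bodies, provided $\omega(r)=o(\sqrt r)$. The counterexamples are strongly convex, so they satisfy all the other hypotheses of [2, Theorem 2.3].

In Section 4 we evaluate (1.4). It admits $\omega(r)=r\log^N(1/r)$ for every $N$ and excludes $r\exp(\log^\epsilon(1/r))$ for every $\epsilon\in(0,1)$. For regular moduli the borderline is a compositional square root of the logarithm.

The reason is that the derivative of $P_G$ at $x-\nabla f(x)$ acts as a variable metric. Convexity prevents expansion in a fixed metric, but a periodically varying metric can amplify small perturbations. On a smooth body the metric varies only as fast as $\nabla f$ does, so the modulus enters twice.

Several ingredients are borrowed. The existence proof follows the scheme of measures of noncompactness [7]. It uses an inequality of Baillon–Haddad type [4] and Fukushima's gap function [8]. Using one coordinate as a clock, and controlling each coordinate by the norm of a tail, are devices from the counterexamples to Peano's theorem; see [10, 12].

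## 2. Dynamical Systems Possessing Trajectories

**Theorem 2.1.** *Assume that $f\in\mathcal F_\omega$, $x_0\in G$, and that one of the following conditions is fulfilled:*

1. *$\omega$ satisfies (1.3);*
2. *$G$ is a smooth body and $\omega$ satisfies (1.4);*
3. *$G$ is a ball.*

*Then (1.2) has a trajectory on $[0,\infty)$.*

*Proof.* Let $f_n(x)=\min_\xi\{f(\xi)+\frac n2\|x-\xi\|^2\}$. This functional is convex and has a Lipschitz gradient. Moreover $\nabla f_n=\nabla f\circ p_n$, where $p_n$ is nonexpansive and $\|x-p_nx\|\le\|\nabla f(x)\|/n$ (see [6]). Hence $f_n$ satisfies (1.1) with the same $L$, and $\nabla f_n\to\nabla f$ uniformly on bounded sets.

Let $x_n$ be the global trajectory for $f_n$, and put
$$z_n=x_n-\nabla f_n(x_n),\qquad y_n=P_Gz_n=\dot x_n+x_n .$$
Fix $t_*>0$. The gradients grow at most linearly, so all these functions are bounded on $[0,t_*]$ uniformly in $n$. By a diagonal argument, it suffices to find a subsequence of $(x_n)$ converging uniformly on $[0,t_*]$. Equivalently, we need a subsequence for which the Lipschitz function
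$$d(t)=\limsup_{n,l\to\infty}\|x_n(t)-x_l(t)\|$$
vanishes identically. Note that $d(0)=0$.

*Case (1).* Fatou's lemma gives $d(t)\le C\int_0^t\omega(d(s))\,ds$. By (1.3), $d\equiv0$.

*Case (3).* We may assume that the centre is $0$. Then $y_n=z_n/(1+\nu_n)$, where the functions $\nu_n\ge0$ are uniformly bounded on $[0,\infty)$. In the time $s=\int_0^t(1+\nu_n)^{-1}$ the equation reads
$$dx_n/ds=-\nabla f_n(x_n)-\nu_nx_n .$$
Put $M_n(s)=\int_0^s\nu_n$, so that $t=s+M_n(s)$. Along a subsequence, $M_n\to M$ locally uniformly. The functions $\xi_n=e^{M_n}x_n$ then satisfy
$$d\xi_n/ds=-e^{M}\nabla f(e^{-M}\xi_n)+o(1)$$
locally uniformly in $s$. Monotonicity of $\nabla f$ shows that $\xi_n$ converges locally uniformly. The changes of time converge as well, and hence so does $x_n(t)$.

*Case (2).* Constants below are independent of $n,l$ and of the parameters $r,\rho$. Write
$$D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle .$$
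The functional $D_f(\cdot,x)$ is nonnegative. Evaluating it after a step of length $\varrho>0$ from $x'$ against its gradient, we get
$$\varrho\,\|\nabla f(x')-\nabla f(x)\|\le D_f(x',x)+L\varrho\,\omega(\varrho). \tag{2.1}$$
The same holds for $f_n$. Also $D_f(x',x)\le\langle\nabla f(x')-\nabla f(x),x'-x\rangle$.

We first show that, in a suitable time scale, $z_n$ is more regular than (1.1) suggests.

**Lemma 2.2.** *There are continuous, uniformly bounded functions $\theta_n$ on $[0,t_*]$ such that, for $s\le t$ and $0<\rho\le1$, we have $\theta_n(t)-\theta_n(s)\ge t-s$ and*
$$\theta_n(t)-\theta_n(s)\le\sqrt{\rho\,\omega(\rho)}\quad\Longrightarrow\quad\|z_n(t)-z_n(s)\|\le C\omega(\rho).$$

*Proof.* Omit the index of $x_n$ and $y_n$, and put $g(t)=\nabla f_n(x(t))$. Consider the gap function
$$\Phi(t)=\min_{\eta\in G}\Big\{\langle g(t),\eta-x(t)\rangle+\tfrac12\|\eta-x(t)\|^2\Big\}=\langle g(t),\dot x(t)\rangle+\tfrac12\|\dot x(t)\|^2 .$$
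Testing the minimum that defines $\Phi(s)$ with $\eta=y(t)$ gives
$$\langle g(t)-g(s),\dot x(t)\rangle\le\Phi(t)-\Phi(s)+C_1(t-s). \tag{2.2}$$
For fixed $n$, both $g$ and $\Phi$ are Lipschitz. So $\dot\Phi+C_1\ge\langle\dot g,\dot x\rangle\ge0$ almost everywhere.

Set $\theta_n(t)=\Phi(t)+(C_1+1)t$. Then $\theta_n(t)-\theta_n(s)\ge t-s$, and by (2.2)
$$D_{f_n}(x(t),x(s))=\int_s^t\langle g(t')-g(s),\dot x(t')\rangle\,dt'\le\big(\theta_n(t)-\theta_n(s)\big)^2 .$$
If the right side is at most $\rho\omega(\rho)$, then (2.1) gives $\|g(t)-g(s)\|\le(1+L)\omega(\rho)$. In addition, $\|x(t)-x(s)\|\le C\sqrt{\rho\omega(\rho)}\le C\omega(\rho)$. ∎

For a smooth body,
$$z=P_Gz+\nu(z)\nabla q(P_Gz),$$
where $\nu=0$ on $G$ and $\nu(z)=\operatorname{dist}(z,G)/\|\nabla q(P_Gz)\|$ outside $G$. Since $\inf q<0$, the denominator is bounded away from zero on bounded sets. Hence $\nu$ and the self-adjoint operator
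$$A(z)=I+\nu(z)\,q''(P_Gz)$$
are Lipschitz on bounded sets. On a ball containing all $z_n(t)$ we have $I\le A\le C_0I$.

By weak compactness and Helly's theorem, we may pass to a subsequence such that $x_n(t)\rightharpoonup x(t)$ and $\theta_n(t)\to\theta(t)$ for every $t$. Put $z=x-\nabla f(x)$ and $y=P_Gz$. Let $R_*(r)$ be defined like $R(r)$, but with the infimum restricted to $\sqrt r\le\rho\le1$.

**Lemma 2.3.** *If $0<r<1$ and $d\le r$ on $[t_1,t_2]$, then*
$$d(t_2)^2\le C_0\,d(t_1)^2+Cr^2R_*(r^2)\big(\theta(t_2)-\theta(t_1)\big).$$

*Proof.* Fix $\rho\in[r,1]$ and put
$$a=\omega(\rho),\qquad \xi=x_n-x_l,\qquad \gamma=\nabla f(x_n)-\nabla f(x_l).$$
For large $n,l$, the following bounds hold on $[t_1,t_2]$:
$$\|\xi\|\le2r,\qquad\|x_l-x\|\le2r,\qquad\|z_n-z_l-\xi+\gamma\|\le r .$$
Consequently $\|z_n-z_l\|\le\|\gamma\|+3r\le Ca$ and $\|y_l-y\|\le Ca$.

Divide $[t_1,t_2]$ into consecutive intervals on each of which $\theta_n$ increases by $\sqrt{\rho a}$, the last increment being possibly smaller. Let $A_i$ be the value of $A(z_n)$ at the left end of the $i$-th interval. By Lemma 2.2, $\|A(z_n)-A_i\|\le Ca$ throughout that interval. There we have
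$$\begin{aligned}z_n-z_l&=y_n-y_l+\nu(z_n)\big(\nabla q(y_n)-\nabla q(y_l)\big)+\big(\nu(z_n)-\nu(z_l)\big)\nabla q(y_l)\\&=A_i(\dot\xi+\xi)+\big(\nu(z_n)-\nu(z_l)\big)\nabla q(y)+O\big(a(\|\gamma\|+r)\big).\end{aligned}$$
Taking the inner product with $\xi$, we obtain
$$\tfrac12\tfrac{d}{dt}\langle A_i\xi,\xi\rangle\le Car\|\gamma\|-\langle\gamma,\xi\rangle+Cr^2+C|\langle\nabla q(y),\xi\rangle| .$$
Apply (2.1) with $\varrho=Car$. Since $a\ge r$, the first two terms on the right total at most
$$C'a^2r^2\Lambda(ar)\le C'a^2r^2\Lambda(r^2).$$
The integral of the last term over $[t_1,t_2]$ tends to zero as $n,l\to\infty$, by weak convergence and dominated convergence.

Each passage from $A_i$ to $A_{i+1}$ changes the quadratic form by at most $Car^2$. There are at most $(\theta_n(t_2)-\theta_n(t_1))/\sqrt{\rho a}$ passages, and $a/\sqrt{\rho a}=\sqrt{\Lambda(\rho)}$. Adding up,
$$\|\xi(t_2)\|^2\le C_0\|\xi(t_1)\|^2+Cr^2\big[\sqrt{\Lambda(\rho)}+a^2\Lambda(r^2)\big]\big(\theta_n(t_2)-\theta_n(t_1)\big)+o(1).$$
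Let $n,l\to\infty$ and minimize over $\rho$. ∎

Suppose that $d\not\equiv0$. Put $r_k=(2\sqrt{C_0})^{-k}$ and, for large $k$, let $t_k$ be the first time at which $d=r_k$. Lemma 2.3 on $[t_{k+1},t_k]$ gives
$$1/R_*(r_k^2)\le C\big(\theta(t_k)-\theta(t_{k+1})\big),$$
so $\sum1/R_*(r_k^2)<\infty$.

It remains to compare $R_*$ with $R$. With $s=\Lambda(\sqrt r)^{1/2}$ we have $R(r)\ge\min\{R_*(r),s\}$. The choice $\rho=\sqrt r$ and the bound $\Lambda(r)\le s^2/\sqrt r$ give $R_*(r)\le s+\sqrt r\,s^6$. Thus either $R_*(r)\le2s$ or $s>r^{-1/10}$, and in both cases
$$1/R(r)\le2/R_*(r)+r^{1/10}.$$
Therefore $\sum1/R(r_k^2)<\infty$. Since $R$ is nonincreasing, this contradicts (1.4). ∎

## 3. Dynamical Systems Without Trajectories

**Theorem 3.1.** *Assume that $H$ is infinite-dimensional. Then the following assertions hold:*

(i) *If (1.3) fails, there are a closed convex cone $G$, a point $x_0\in\operatorname{int}G$ and a strongly convex $f\in\mathcal F_\omega$ for which (1.2) has no trajectory on any interval.*

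(ii) *If $\omega(r)=o(\sqrt r)$ as $r\to0$ and (1.4) fails, there are a cylinder $G=\{x:\|\Pi x\|\le1\}$, with $\Pi$ an orthogonal projection, a point $x_0\in G$ and a strongly convex $f\in\mathcal F_\omega$ for which (1.2) has no trajectory on any interval.*

Both examples rest on one construction. Infinitely many stages accumulate at $t=0$. At each stage a new coordinate is excited, but only if the coordinates from earlier stages are too small. Whatever is present is then amplified enough to prevent the next excitation. Since there is no first stage, no consistent history exists.

**Notation.** Write $H=\mathbb R\times W\times l^2\times l^2\times H'$, where $W$ is $\mathbb R$ or $\mathbb R^2$. The factor $H'$ will enter $f$ only through $\frac12\|x\|^2$ and will be unconstrained, so we omit it. Points are written $x=(\tau,w,u,v)$. We put $U=(u,v)$ and $U_j=(u_j,v_j)$.

For the construction, assume that $\omega(r)=o(\sqrt r)$. Let $r_k=2^{-k}$ and $\Lambda_k=\Lambda(r_k)$. Suppose that positive numbers $a_k$ are given, with
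$$a_k\to0,\qquad\sum_k\Delta_k<\infty,\qquad\text{where }\ \Delta_k=\frac1{a_k^2\Lambda_k}. \tag{3.1}$$
Only large $k$ are considered. Put $\tau_k=3\sum_{j\ge k}\Delta_j$. Divide $I_k=[\tau_{k+1},\tau_k]$, from left to right, into three intervals $I_k^1,I_k^2,I_k^3$ of length $\Delta_k$.

The following lemma lets us assemble $f$ from pieces.

**Lemma 3.2.** *Let $Z_k:H\to[0,1]$ be smooth and vanish for $\tau\notin I_k$, and let $\Psi_k$ be smooth near $\operatorname{supp}Z_k$. Assume that there are positive $s_k\to0$ and $\epsilon_k\to0$ such that, for large $k$, on $\operatorname{supp}Z_k$*
$$\|\nabla\Psi_k\|\le C\omega(s_k),\qquad\|\Psi_k''\|\le C\Lambda(s_k),\qquad\Psi_k''\ge-\tfrac18I,$$
$$|\Psi_k|\big(1+\|\nabla Z_k\|+\|Z_k''\|\big)+\|\nabla\Psi_k\|\,\|\nabla Z_k\|\le\epsilon_k .$$
*Then, for large $k_0$, the sum $\psi=\sum_{k\ge k_0}Z_k\Psi_k$ is differentiable and satisfies (1.1). Moreover, $\nabla\psi=0$ for $\tau\le0$, and $\psi+\frac18\|x\|^2$ is convex.*

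*Proof.* At each point at most one term is active. The terms and their gradients tend to zero uniformly, so the series and its gradient converge uniformly. For large $k$,
$$(Z_k\Psi_k)''\ge-(\tfrac18+2\epsilon_k)I\ge-\tfrac14I,$$
which gives the convexity.

The field $Z_k\nabla\Psi_k$ is bounded by $C\omega(s_k)$ and has Lipschitz constant $C'\Lambda(s_k)$. The field $\Psi_k\nabla Z_k$ has Lipschitz constant $2\epsilon_k$. Since $\min\{\omega(s),\Lambda(s)r\}\le\omega(r)$, each term satisfies (1.1) with a common constant. At two given points at most two terms are active, so $\psi$ satisfies (1.1). ∎

**Fixed profiles.** Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. Let $\chi_k^i$ be its affine copy on $I_k^i$. Choose a smooth even function $b$, nonincreasing on $[0,\infty)$, with $b=1$ on $[0,\frac12]$ and $b=0$ on $[1,\infty)$. On any Hilbert space put
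$$\Gamma(\xi)=\int_0^{\|\xi\|}\!\!\int_0^s b(s'/2)\,ds'\,ds,\qquad\Theta(\xi)=\int_0^{\|\xi\|}\big(1-b(s/2)\big)\,ds .$$
These functionals are smooth and convex, with bounded first and second derivatives. We have $\nabla\Gamma(\xi)=\beta(\xi)\xi$ and $\|\nabla\Gamma\|\le2$, where $0<\beta\le1$ and $\beta=1$ on the unit ball. The gradient of $\Theta$ vanishes on the unit ball and equals $\xi/\|\xi\|$ for $\|\xi\|\ge2$.

Fix $\delta\in(0,1)$ so small that $\delta|b'|\le1$ and that the functionals
$$\Sigma_k(U)=\Gamma(U)-\delta\,b(\|U\|)\,v_k$$
are convex. This is possible because $\Gamma''=I$ on the unit ball. Put $\varepsilon=e^{-6}$.

Finally, fix a smooth $1$-periodic plane curve that rests at $(1,0)$ near the integers and, in each period, runs monotonically along the sides of the rectangle
$$(1,0)\to(2,0)\to(2,1)\to(1,1)\to(1,0).$$

**The potential.** Let $N,K,B,M\ge1$ be absolute constants, to be chosen in Lemma 3.3. Put $N_k=\lceil N/a_k\rceil$ and $T_k=\Delta_k/(2N_k)$. Then
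$$2Na_k\Lambda_k\le T_k^{-1}\le4Na_k\Lambda_k,\qquad\text{and hence}\qquad\omega(r_k)/T_k\to0. \tag{3.2}$$
On the middle half of $I_k^2$, let $(\lambda(\tau),\zeta(\tau))$ run through $N_k$ periods of the fixed curve, each in time $T_k$. Elsewhere put $(\lambda,\zeta)=(1,0)$. On $I_k$ set
$$\mu(\tau)=1+a_k\zeta(\tau).$$
Let $\Pi_k$ be the projection of $l^2$ onto the coordinates $j\ge k$. Define
$$\begin{aligned}\Psi_k^1&=\Delta_k^{-1}(\varepsilon r_k)^2\,\Sigma_k\Big(\frac U{\varepsilon r_k}\Big)&&\text{(excitation)},\\ \Psi_k^2&=K\Lambda_k(Br_k)^2\,\Gamma\Big(\frac{\Pi_k(u-\lambda(\tau)v)}{Br_k}\Big)&&\text{(amplification)},\\ \Psi_k^3&=M\Lambda_k(4r_k)^2\,\Theta\Big(\frac U{4r_k}\Big)&&\text{(confinement)},\end{aligned}$$
and
$$\varphi_1(\tau,U)=\sum_{k\ge k_0}b\Big(\frac{\|U\|}{T_k}\Big)\sum_{i=1}^3\chi_k^i(\tau)\,\Psi_k^i .$$

We check the hypotheses of Lemma 3.2 with $s_k=r_k$ and $Z_k=b(\|U\|/T_k)\sum_i\chi_k^i$. Each $\Psi_k^i$ has the form $F\circ Q$, where $Q(x)$ is $U$ or $\Pi_k(u-\lambda v)$. The functional $F$ is convex, with
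$$F(0)=0,\qquad\|\nabla F\|\le C\omega(r_k),\qquad\|F''\|\le C\Lambda_k .$$
For $\|U\|\le T_k$ we have $\|Q\|\le CT_k$, $\|Q'\|\le C$ and $\|Q''\|\le C/T_k$. Also $\|\nabla Z_k\|\le C/T_k$ and $\|Z_k''\|\le C/T_k^2$. So both the negative part of $(\Psi_k^i)''$ and $\epsilon_k$ are $O(\omega(r_k)/T_k)$, which tends to zero by (3.2). Thus Lemma 3.2 applies to $\varphi_1$. The same bounds give
$$\|\nabla\varphi_1\|\le C\omega(r_k)\qquad\text{for }\tau\le\tau_k. \tag{3.3}$$

**Lemma 3.3.** *The constants $N,K,B,M$ can be chosen so that the following holds. Let $c$ and $m$ be measurable functions on $[0,\bar\tau]$, $\bar\tau>0$, with*
$$\tfrac12\le c\le2,\qquad0\le m\le1,\qquad\sup_{I_k}|m\mu-1|=o(a_k). \tag{3.4}$$
*Then no absolutely continuous curve $U(\tau)$ on $[0,\bar\tau]$ satisfies*
$$u'=-c\,(u+m\nabla_u\varphi_1),\qquad v'=-c\,(v+\nabla_v\varphi_1),\qquad U(0)=0. \tag{3.5}$$

*Proof.* Suppose that $U$ is a solution. By (3.3), $\|U\|\le C\omega(r_k)=o(T_k)$ on $[0,\tau_k]$. Choose $k_1\geq k_0$ so large that $\tau_{k_1}\le\bar\tau$ and that, for $k\ge k_1$, on $I_k$
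$$\|U\|<T_k/2,\qquad\Delta_k\le\tfrac14,\qquad a_k\le\tfrac14,\qquad|m\mu-1|\le\tfrac18 .$$
Then $m\ge\frac12$, and the factor $b(\|U\|/T_k)$ equals $1$ near the curve. We work on $[0,\tau_{k_1}]$.

On $I_k^1$ and $I_k^3$ the system has the form
$$u'=-c(1+m\kappa)u,\qquad v'=-c(1+\kappa)v+F e_k, \tag{3.6}$$
where $e_k$ is the $k$-th unit vector and $\kappa,F\ge0$ are scalars. More precisely:

- on $I_k^1$, $\ \kappa\le2/\Delta_k$ and $F=c\,\chi_k^1\,\delta\varepsilon r_k\Delta_k^{-1}\,b(\|U\|/(\varepsilon r_k))$;
- on $I_k^3$, $\ F=0$ and $\kappa\|U\|=4M\omega(r_k)\,\chi_k^3\,\big(1-b(\|U\|/(8r_k))\big)$.

On $I_k^2$ we have $U_j'=-cU_j$ for $j<k$. For $j\ge k$,
$$u_j'=-cu_j-mh\,(u_j-\lambda v_j),\qquad v_j'=-cv_j+\lambda h\,(u_j-\lambda v_j). \tag{3.7}$$
Here $h=cK\Lambda_k\chi_k^2\beta\ge0$, and $\beta=1$ as long as $\|u-\lambda v\|\le Br_k$.

*Step 1. Positivity.* For $k>j$, the norm $\|U_j\|$ does not increase on $I_k$. Hence $U_j=0$ for $\tau\le\tau_{j+1}$. After that time $U_j$ solves a linear system with bounded coefficients, nonnegative off-diagonal entries and nonnegative forcing. Therefore $u_j,v_j\ge0$. If $F\equiv0$ on $I_j^1$, then $U_j\equiv0$.

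*Step 2. Upper bound.* On $I_k^1$ the norm $\|U\|$ does not increase while it exceeds $\varepsilon r_k$. On $I_k^2$ it increases by at most $10KB\,\omega(r_k)\Delta_k$. On $I_k^3$ it does not increase, and on the middle half it decreases at rate at least $M\omega(r_k)$ while it exceeds $8r_k$.

Take $M=20KB$. Then $\|U(\tau_k)\|\le\max\{8r_k,\|U(\tau_{k+1})\|\}$. Iterating and using $U(0)=0$, we get $\|U(\tau_k)\|\le8r_k$ for all $k\ge k_1$. In particular, $\|U\|\le4r_k$ on $I_k^1$.

*Step 3. Excitation.* On $I_k^1$ the damping rates in (3.6) are at most $6/\Delta_k$, and $Fv_k\ge0$. So
$$\|U(\tilde\tau)\|\ge\varepsilon\|U(\tau)\|\qquad\text{for }\tau\le\tilde\tau\text{ in }I_k^1. \tag{3.8}$$
If $\|U\|\ge\varepsilon r_k/2$ somewhere in $I_k^1$, then $\|U\|\ge\varepsilon^2r_k/2$ at its right end. Otherwise $F\ge\delta\varepsilon r_k/(2\Delta_k)$ on the middle half, and $v_k\ge\delta\varepsilon^2r_k/4$ at the right end. In either case, at the left end $\tau^-$ of $I_k^2$,
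$$c_0r_k\le\|U(\tau^-)\|\le4r_k,\qquad c_0=\delta\varepsilon^2/4. \tag{3.9}$$

*Step 4. Amplification.* In this step $C$ depends only on the fixed profiles, and not on $N,K,B,M$. On $I_k^2$, multiply $U$ by $\exp\int_{\tau^-}^\tau c$, a factor between $1$ and $2$. This removes the terms $-cu_j$ and $-cv_j$ from (3.7).

Pairs $U_j$ that vanish at $\tau^-$ remain zero on $I_k^2$. Fix one that does not, so that $j\geq k$. For the rescaled pair put
$$p=\lambda\mu u_j+v_j,\qquad\sigma=(u_j-\lambda v_j)/p .$$
By Step 1, $\|U_j\|\le p\le5\|U_j\|$ and $|\sigma|\le2$. Also $u_j/p=(\lambda+\sigma)/(1+\lambda^2\mu)$. Direct differentiation gives
$$(\log p)'=\tfrac12\big(\log(1+\lambda^2\mu)\big)'+\frac{\lambda^2\mu'}{2(1+\lambda^2\mu)}+E, \tag{3.10}$$
where
$$E=\frac{(\lambda\mu)'}{1+\lambda^2\mu}\,\sigma+\lambda(1-m\mu)h\sigma,$$
and
$$\sigma'=-\big(m+\lambda^2+\lambda(1-m\mu)\sigma\big)h\sigma-\frac{\lambda'v_j+(\lambda\mu)'\sigma u_j}{p}.$$
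The bracket in the last formula is at least $1$. Thus $|\sigma|'\le-h|\sigma|+C(|\lambda'|+|\mu'|)$, and
$$\int_{I_k^2}h|\sigma|\le CN_k\le CN/a_k .$$
As long as $\beta=1$, we have $h\ge K\Lambda_k/2$ wherever $\lambda$ or $\mu$ varies. By (3.2), $|\lambda'|+|\mu'|\le CNa_kh/K$ there. So on any initial part of $I_k^2$ on which $\beta=1$,
$$\int|E|\le\Big(\frac{CNa_k}K+o(a_k)\Big)\frac{CN}{a_k}\le1, \tag{3.11}$$
provided that $K$ is a large multiple of $N^2$ and $k_1$ is large.

The first term on the right of (3.10) is the derivative of a function bounded by an absolute constant. In each period, $\mu$ rises from $1$ to $1+a_k$ while $\lambda=2$, and falls back while $\lambda=1$. So the integral of the second term over one period is
$$\frac12\log\frac{1+4a_k/5}{1+a_k/2}\ge\frac{a_k}{12}.$$
The integral of its positive part over all periods is at most $N_ka_k/2\le N$.

Consequently, as long as $\beta=1$, we have $\|U_j(\tau)\|\le Ce^N\|U_j(\tau^-)\|$ for every $j$. By (3.9), $\|u-\lambda v\|\le Ce^Nr_k$. Take $B$ larger than this constant $Ce^N$. A continuity argument then shows that $\beta=1$ on the whole of $I_k^2$. At its right end $\tau^+$, (3.9)–(3.11) give
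$$\|U(\tau^+)\|\ge C^{-1}e^{N/12}c_0r_k\ge4r_k,$$
if $N$ is large enough. The constants are thus chosen in the order $N$, then $K$ and $B$, then $M$.

*Step 5. Contradiction.* On $I_k^3$ we have $\kappa=0$ whenever $\|U\|\le4r_k$. Hence
$$\|U(\tau_k)\|\ge4r_ke^{-2\Delta_k}\ge2r_k\qquad\text{for all }k\ge k_1. \tag{3.12}$$
In particular, $\|U(\tau_{k+1})\|\ge r_k$. By (3.8), $\|U\|\ge\varepsilon r_k$ on $I_k^1$, so $F\equiv0$ there for every $k\ge k_1$. Step 1 now gives $U\equiv0$ on $[0,\tau_{k_1}]$, contrary to (3.12). ∎

*Proof of Theorem 3.1.* In both cases we take
$$f(x)=\tfrac12\|x\|^2-\tau+\varphi_0(\tau,w)+\varphi_1(\tau,U),$$
where $\varphi_0$ is, up to a linear term in $w$, a sum as in Lemma 3.2. Then $f\in\mathcal F_\omega$, and $f-\frac14\|x\|^2$ is convex. The point $z=x-\nabla f(x)$ has components
$$z_\tau=1-\partial_\tau(\varphi_0+\varphi_1),\qquad z_w=-\nabla_w\varphi_0,\qquad z_u=-\nabla_u\varphi_1,\qquad z_v=-\nabla_v\varphi_1 .$$
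The set $G$ will constrain only $(w,u)$. The projection $P_G$ will leave $z_\tau$ and $z_v$ unchanged and multiply $z_u$ by a scalar $m\in[0,1]$. The initial point will have $\tau=0$ and $U=0$.

Suppose that a trajectory exists. Then $\dot\tau(0)=1$, so for a short time $\tau$ can serve as the independent variable. The component $U$ then solves (3.5) with $c=1/\dot\tau\in[\frac12,2]$. It remains to choose $a_k$, $G$ and $\varphi_0$ so that (3.1) and the last condition in (3.4) hold.

(i) Replace $\omega$ on $[0,1]$ by $\min\{\omega(r),r^{9/10}\}$. This makes $\mathcal F_\omega$ no larger, and (1.3) still fails. Thus $\sum1/\Lambda_k<\infty$, and (3.1) holds if $a_k\to0$ slowly enough. For large $k$, the bound $\Delta_k\le1$ and (3.2) give
$$a_k\ge r_k^{1/20},\qquad T_k\ge C^{-1}r_k^{1/10}.$$
Let $W=\mathbb R^2$ and
$$G=\big\{x:(w_2^2+\|u\|^2)^{1/2}\le w_1\big\},\qquad w(0)=(\tfrac14,0).$$
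Let $\tilde\chi_k$ be a rescaled copy of a fixed smooth cutoff, supported in $I_k$ and equal to $1$ on the supports of the $\chi_k^i$. Put
$$\varphi_0=\sum_{k\ge k_0}\tilde\chi_k(\tau)\,b(\|w\|)\,\Psi_k,\qquad\Psi_k=-\sqrt{r_k}\,\Big(\big(\tfrac2{\mu(\tau)}-1\big)w_1+w_2\Big).$$
For $\|w\|\le1$, the first two derivatives of $\Psi_k$ and the error $\epsilon_k$ are $O(\sqrt{r_k}/T_k^2)=O(r_k^{3/10})$. So Lemma 3.2 applies with $s_k=r_k^{3/10}$.

For a short time $\|w\|<\frac12$. Where $z_u=0$, the value of $m$ is irrelevant and we put $m=1/\mu$. Where $z_u\ne0$, we have $z_w=\sqrt{r_k}\,(2/\mu-1,\,1)$. The formula for the projection onto a circular cone and (3.3) give
$$m=\frac12\bigg(1+\frac{z_{w_1}}{(z_{w_2}^2+\|z_u\|^2)^{1/2}}\bigg)=\frac1\mu+O\Big(\frac{\omega(r_k)^2}{r_k}\Big)=\frac1\mu+O(r_k^{4/5}).$$
Since $r_k^{4/5}=o(a_k)$, condition (3.4) holds, and we contradict Lemma 3.3.

(ii) Now $\sum1/R(r_k)<\infty$. For large $k$, choose $\rho_k\in[\sqrt{r_k},1]$ with
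$$\sqrt{\Lambda(\rho_k)}=\omega(\rho_k)^2\Lambda_k .$$
This is possible by continuity: the right side is $o(1)$ at $\rho=\sqrt{r_k}$, and is at least the left side at $\rho=1$. Put $a_k=\omega(\rho_k)$. Then
$$\Delta_k^{-1}=\sqrt{\Lambda(\rho_k)}\ge R(r_k)/2 .$$
Hence $\sum\Delta_k<\infty$ and $\rho_k\to0$, so (3.1) holds. Moreover,
$$T_k\asymp a_k\Delta_k=\sqrt{a_k\rho_k},\qquad a_k/\Delta_k^2=\omega(\rho_k)^2/\rho_k\to0. \tag{3.13}$$

Let $W=\mathbb R$ and
$$G=\{x:w^2+\|u\|^2\le1\},\qquad w(0)=1 .$$
Put $\Xi(s,\zeta)=D\,\Gamma(s)-\zeta s\,b(s)$, with $D$ so large that $\Xi_{ss}\ge1$ for $|s|\le1$ and $0\le\zeta\le1$. Then $\Xi$ is convex in $s$, does not depend on $\zeta$ for $|s|\ge1$, and satisfies $\Xi_s(0,\zeta)=-\zeta$. For a small fixed $\eta>0$ define
$$\varphi_0=-w+\sum_{k\ge k_0}\chi_k^2(\tau)\,b(w-1)\,\Psi_k,\qquad\Psi_k=a_k\eta\rho_k\;\Xi\Big(\frac{w-1}{\eta\rho_k},\zeta(\tau)\Big).$$
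For $|w-1|\le\eta\rho_k$, (3.13) gives, with $C$ independent of $\eta$,
$$\frac{\Lambda(\rho_k)}\eta\le\partial_w^2\Psi_k\le\frac{C\Lambda(\rho_k)}\eta,\qquad|\partial_w\partial_\tau\Psi_k|\le C\sqrt{\Lambda(\rho_k)},\qquad|\partial_\tau^2\Psi_k|\le C\eta .$$
For other $w$, the only nonzero second derivative is $\partial_w^2\Psi_k\in[0,C\Lambda(\rho_k)/\eta]$. Completing the square, we get $\Psi_k''\ge-C'\eta I\ge-\frac18I$ for small $\eta$. For $|w-1|\le1$ we also have $|\Psi_k|+\|\nabla\Psi_k\|\le Ca_k$, so $\epsilon_k=O(a_k/\Delta_k^2)\to0$. Thus Lemma 3.2 applies with $s_k=\rho_k$.

The trajectory stays in $G$, so $\frac12<w\le1$ for a short time. Recall that $\zeta\neq0$ only where $\chi_k^2=1$. By the convexity of $\Xi$ in $s$, on $I_k$ we have
$$1\le\mu\le z_w\le\mu+Ca_k\,(1-w)/\rho_k .$$
Therefore
$$m=(z_w^2+\|z_u\|^2)^{-1/2},\qquad \dot w+w=mz_w\ge1-\|z_u\|^2 .$$
By (3.3), $\|z_u\|^2\le Cr_k$ for $\tau\le\tau_k$, and hence $1-w\le Cr_k$ there. Since $a_k\ge\rho_k\ge\sqrt{r_k}$, we conclude that
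$$1/m=\mu+O(a_k\sqrt{r_k})\qquad\text{on }I_k .$$
Again (3.4) holds, and we contradict Lemma 3.3. ∎

**Remark 3.4.** The cylinder in (ii) is a smooth body, with $q=w^2+\|u\|^2-1$. It can be replaced by a bounded one by adding $(\|x\|^2-9)_+^4$ to $q$. Indeed, the two sets coincide in the ball of radius $3$, so their projections agree near the point $x_0-\nabla f(x_0)$, which has norm $\sqrt2$.

## 4. The Existence Threshold and Examples

For $X\ge1$ put
$$S(X)=\sqrt{X\omega(1/X)}=\sqrt{\Lambda(1/X)} .$$
This function is nondecreasing, and $S\ge1$.

**Theorem 4.1.** *Assume that $H$ is infinite-dimensional. Then the following assertions hold:*

(i) *The system (1.2) has a trajectory for every closed convex $G$, every $x_0\in G$ and every $f\in\mathcal F_\omega$ if and only if*
$$\int_1^\infty\frac{dX}{X\,S(X)^2}=\infty .$$

(ii) *Let $\omega(r)=o(\sqrt r)$. Then it has a trajectory for every smooth body $G$, every $x_0\in G$ and every $f\in\mathcal F_\omega$ if and only if (1.4) holds.*

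(iii) *If $S(XS(X)^2)\le CS(X)$ for all $X\ge1$, then (1.4) is equivalent to*
$$\int_1^\infty\frac{dX}{X\,S(S(X))}=\infty. \tag{4.1}$$
*Without this assumption, (1.4) still implies (4.1).*

*Proof.* Assertions (i) and (ii) combine Theorems 2.1 and 3.1. For (iii), put $Y=S(X)$, so that $\Lambda(1/X)=Y^2$. If $\rho\le1/Y$, then $\sqrt{\Lambda(\rho)}\ge S(Y)$. If $\rho\ge1/Y$, then $\omega(\rho)^2Y^2\ge S(Y)^4\ge S(Y)$. Thus $R(1/X)\ge S(Y)$ for every modulus. Under the regularity assumption, the choice $1/\rho=YS(Y)^2$ gives $R(1/X)\le CS(Y)+C^4$. ∎

For the moduli covered by (ii) and (iii), existence on smooth bodies therefore holds if $S(S(X))=O(\log X)$. It fails if $S(S(X))\ge(\log X)^{1+\epsilon}$ for some $\epsilon>0$ and all large $X$. In this sense the critical $S$ is a compositional square root of the logarithm.

The table records whether trajectories always exist when $\dim H=\infty$. The moduli are given for small $r$.

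| $\omega(r)$ | all closed convex sets | smooth bodies | balls |
|---|---|---|---|
| $r\log(1/r)$ | yes | yes | yes |
| $r\log^N(1/r)$, $N>1$ | no | yes | yes |
| $r\exp\big((\log\log(1/r))^N\big)$, $N>1$ | no | yes | yes |
| $r\exp\big(\log^\epsilon(1/r)\big)$, $0<\epsilon<1$ | no | no | yes |
| $r^\alpha$, $0<\alpha<1$ | no | no | yes |

In the first three rows the regularity assumption holds and $S(S(X))=o(\log X)$. In the fourth row, $S(S(X))\ge\exp(c\log^{\epsilon^2}X)$ for some $c>0$ and large $X$. The negative entries in the last row follow from the fourth row by inclusion of the classes $\mathcal F_\omega$.

**Remark 4.2.** The counterexamples extend to the generalized projection system
$$\dot x+x=\pi_G(Jx-\nabla f(x))$$
of [2] in $L^p(0,1)$, $1<p<\infty$. Here $J$ is the normalized duality mapping, and $\pi_G\phi$ minimizes $\|\xi\|^2-2\langle\phi,\xi\rangle$ over $\xi\in G$.

The closed span $E$ of a sequence of independent standard Gaussian variables is isometric to $l^2$ and is the range of a bounded linear projection $Q$ on $L^p(0,1)$. Take $G\subset E$ and $f$ from Theorem 3.1, and extend $f$ to $f\circ Q$. Trajectories must stay in $G$. The point $\pi_G\phi$ depends only on $\phi|_E$, and for $x\in E$ the functional $Jx|_E$ is the inner product with $x$. So the system coincides with (1.2) in $E$ and has no trajectory.

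**Remark 4.3.** We have not shown that (1.4) is necessary without the restriction $\omega(r)=o(\sqrt r)$. We also make no claim of uniqueness in cases (2) and (3) of Theorem 2.1.

## References

1. B. Abbas and H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, *Optimization*, **64** (2015), 2223-2252.

2. Ya. I. Alber and J.-C. Yao, On the projection dynamical systems in Banach spaces, *Taiwanese J. Math.*, **11** (2007), 819-847.

3. A. S. Antipin, Minimization of convex functions on convex sets by means of differential equations, *Differential Equations*, **30** (1994), 1365-1375.

4. J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137-150.

5. J. Bolte, Continuous gradient projection method in Hilbert spaces, *J. Optim. Theory Appl.*, **119** (2003), 235-259.

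6. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

7. K. Deimling, *Ordinary Differential Equations in Banach Spaces*, Lecture Notes in Math. 596, Springer, 1977.

8. M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53** (1992), 99-110.

9. A. N. Godunov, On Peano's theorem in Banach spaces, *Funct. Anal. Appl.*, **9** (1975), 53-55.

10. P. Hájek and M. Johanis, On Peano's theorem in Banach spaces, *J. Differential Equations*, **249** (2010), 3342-3351.

11. R. May, On the convergence of the continuous gradient projection method, arXiv:1808.07705, 2018.

12. S. Shkarin, On Osgood theorem in Banach spaces, *Math. Nachr.*, **257** (2003), 87-98.

13. J. A. Yorke, A continuous differential equation in Hilbert space without existence, *Funkcial. Ekvac.*, **13** (1970), 19-21.
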